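\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Artificial Margins for Avoiding Catastrophe in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent whose errors may be irreversible can protect itself by asking a mentor for help. Plaut, Zhu and Russell showed that its total regret can be driven to zero with a sublinear number of queries if the mentor's policy class has finite Littlestone dimension, or if it has finite VC dimension and the inputs are smoothed. They left open whether finite VC dimension suffices for adversarial inputs. We show that it does not. For inputs in $\mathbb{R}^n$ with $n\ge 2$, VC dimension $1$ always suffices and VC dimension $2$ does not. For every $n$, some class of VC dimension at most $3$ is as hard as the class of all policies. However, every VC class becomes tractable if the mentor adds one bit to each reply, saying whether the choice mattered, and we determine the optimal exponent in this setting. Without the bit, we give a tight bound in terms of Hausdorff entropy, which covers neural network mentors. Our algorithms build on the artificial margins that Anand, Ge and Panigrahi introduced for the ski rental problem.
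\end{abstract}

\section{Introduction}
\label{sec:introduction}

Online learning usually assumes that mistakes can be repaired. A learner may err often, as long as its average loss is small. This is the wrong standard when a single mistake can be catastrophic. Plaut, Zhu and Russell~\cite{PZR} proposed a model in which the {\em total} regret must tend to zero, and in which the agent may occasionally ask a mentor what to do. They achieved this goal in the two standard settings where online classification is possible: policy classes of finite Littlestone dimension, and classes of finite VC dimension with smoothed inputs. The first condition excludes even linear policies, and the second limits the adversary. But they also achieved it for thresholds on a line with adversarial inputs, where online classification is impossible. This left a natural question open: {\em does finite VC dimension suffice to avoid catastrophe when the inputs are adversarial?}

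There is a good reason to expect that it does. In their study of ski rental with predictions, Anand, Ge and Panigrahi~\cite{AGP} observed that the inputs that make classification hard lie near the decision boundary, where a wrong decision is cheap. Their learner discards the examples on which the two decisions cost nearly the same. By a Lipschitz assumption, the remaining examples have a margin, although the original data had none. Our problem has the same structure, since an adversary defeats a threshold learner by bisecting toward the boundary. We use this idea to settle the question. The answer turns on one difference between the two settings: the ski rental learner sees which examples are cheap, and our agent does not.

\smallskip\noindent{\bf The problem of avoiding catastrophe.}
In each of $T$ rounds, the agent sees an input in $\mathbb{R}^n$, and either chooses an action or queries the mentor and follows the reply. The payoff of an action is the probability of avoiding catastrophe in that round. Payoffs are never observed. The regret is the mentor's total payoff minus that of the agent.

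\smallskip\noindent{\bf The learning framework.}
The mentor follows an unknown policy from a known class $\Pi$. The payoffs satisfy {\em local generalization}: copying the mentor's action from a nearby input loses at most the distance between the two inputs. We call $\Pi$ {\em safe} if regret $o(1)$ is achievable with $Q=o(T)$ queries against adversarial inputs.

\smallskip\noindent{\bf Our Contributions.}
Our first result answers the question in the negative. With no assumption on $\Pi$, copying the nearest queried input gives regret $O(T/Q^{1/n})$. We construct a class of VC dimension at most $3$ on which this is optimal up to an absolute constant (Theorem~\ref{thm:vc3}). For $n\ge2$ we locate the exact threshold: some class of VC dimension $2$ is unsafe (Theorem~\ref{thm:vc2}), and every class of VC dimension $1$ is safe (Theorem~\ref{thm:vc1}). On a suitable input set, even halfspaces are unsafe (Corollary~\ref{cor:halfspace}).

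Next, we show that the obstacle disappears once the agent can recognize cheap examples. Suppose that each reply carries one more bit, which says whether the other action would have lost more than a small threshold. The agent can then create an artificial margin as in~\cite{AGP}, and every class of finite VC dimension $d$ becomes safe. The regret is
$$O\left(\frac{dn\,T\log Q}{Q^{1+1/(n^2+n)}}\right),$$
and we show that the exponent $1+1/(n^2+n)$ is optimal (Theorems~\ref{thm:bit} and~\ref{thm:bit-lb}).

We then return to the original model. Since the agent cannot tell which examples to discard, we let each candidate policy discard the examples in its own margin. If $2^i$ policies approximate $\Pi$ to Hausdorff distance $a_i$ for every $i$, then for two actions the regret is
$$O\Big(\frac TQ\Big(Q^{-1/n}+\sum_{i<Q}\min\{Q^{-1/n},a_i\}\Big)\Big).$$
Under a mild condition on the sequence $(a_i)$, this is tight up to an absolute constant (Theorems~\ref{thm:entropy} and~\ref{thm:entropy-lb}). It follows that every fixed neural network architecture with standard activations is safe on the unit ball, with no bound on its weights. So are convex sets in the plane, which have infinite VC dimension.

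Finally, we extend the guarantee for neural networks to Markov decision processes with irreversible dynamics (Theorem~\ref{thm:mdp}).

\smallskip\noindent{\bf Related Work.}
The closest works are~\cite{PZR} and its sequel by Plaut, Li\'evano-Karim, Zhu and Russell~\cite{PLZR}. To our knowledge, the only earlier guarantee in this model for adversarial inputs and infinite Littlestone dimension concerns policies on a line that are constant on few intervals~\cite[Appendix D]{PZR}. The earlier lower bound is $\Omega(\sqrt{T/Q})$; it holds for i.i.d.\ inputs but uses a class of infinite VC dimension. We take two devices from these papers: querying unfamiliar inputs, and querying at random as in label efficient prediction~\cite{CLS}. We cannot use their reduction, because it starts from a learner that makes few mistakes, and no such learner exists when the Littlestone dimension is infinite~\cite{Lit}.

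Several papers study related losses with feedback in every round. Guruganesh, Liu, Schneider and Wang~\cite{GLSW} charge each mistake by its distance from the predicted region, and bound the total loss for linear and nearest neighbor classifiers. Montasser, Shetty and Zhivotovskiy~\cite{MSZ} combine VC dimension with a net of the input space to compete with robust benchmarks; we use the same combination in Section~\ref{sec:bit}. The update in Section~\ref{sec:nobit}, which deletes some experts and doubles others, is due to Joshi et al.~\cite{Joshi}. Dewasurendra~\cite{Dew} pools such experts over all scales and bounds the total hidden loss by an entropy integral, and we follow this in the proof of Theorem~\ref{thm:entropy}. Sampling turns a constant bound of this kind into regret of order $T/Q$, which does not vanish. The new part of our algorithm is a way to cap the loss of every single round with few queries.

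Our lower bounds use paths in a binary tree, a standard example separating VC dimension from Littlestone dimension. Hiding isolated points near an input is familiar from robust learning~\cite{CBM,MHS}, and the tradeoff in Theorem~\ref{thm:vc2} resembles that of apple tasting~\cite{HLL}.

\section{Preliminaries}
\label{sec:prelim}

The input set $X$ is a subset of the Euclidean unit ball $\ball^n$, and the action set $Y$ is finite. Whenever we refer to the VC dimension of a class $\Pi\subseteq Y^X$, we take $Y=\{0,1\}$. The agent knows $X$, $\Pi$ and $T$. The mentor's policy $\pi\in\Pi$ is fixed in advance.

In round $t$, an adversary who knows the earlier rounds chooses an input $x_t\in X$ and a payoff function $\mu_t:X\times Y\to[0,1]$ satisfying local generalization:
\begin{equation}\label{eq:lg}
|\mu_t(x,\pi(x))-\mu_t(x,\pi(x'))|\le\norm{x-x'}\qquad\text{for all }x,x'\in X.
\end{equation}
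The agent sees $x_t$. It either plays an action $y_t$ and learns nothing, or queries, learns $\pi(x_t)$, and plays $y_t=\pi(x_t)$. The {\em loss} of the round is $\mu_t(x_t,\pi(x_t))-\mu_t(x_t,y_t)$, and the {\em regret} is the expected total loss. Any bounded input set, and any known constant on the right side of~\eqref{eq:lg}, reduce to this case by scaling.

\begin{definition}
Let $\reg_\Pi(T,Q)$ be the infimum of the worst-case regret over all algorithms that make at most $Q$ queries in expectation on every instance. The class $\Pi$ is {\em safe} if $\reg_\Pi(T,Q(T))\to0$ for some $Q(T)=o(T)$.
\end{definition}

Throughout, $Q\le T$ is a positive integer. Asymptotic notation hides absolute constants unless we say otherwise. The following quantity measures how wrong an action can be:
$$\rho_\pi(x,y)=\min\big\{1,\ \inf\{\norm{x-x'}:x'\in X,\ \pi(x')=y\}\big\}.$$

\begin{lemma}\label{lem:rho}
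The loss of action $y$ at input $x$ is at most $\rho_\pi(x,y)$. The payoff function $1-\rho_\pi$ satisfies~\eqref{eq:lg} and attains this bound everywhere.
\end{lemma}
\begin{proof}
For the first claim, apply~\eqref{eq:lg} to every $x'$ with $\pi(x')=y$, and recall that payoffs lie in $[0,1]$. The second holds because $\rho_\pi(x,\pi(x))=0$ and $\rho_\pi(x,\pi(x'))\le\norm{x-x'}$.
\end{proof}

The authors of~\cite{PZR} also measure regret with the logarithms of the payoffs, assuming that the mentor's payoffs are at least some $\mu_0>0$. Our results carry over. In the lower bounds the mentor's payoff is $1$, and $-\ln(1-s)\ge s$. The upper bounds control the positive parts of the losses, and for large $Q$ each loss is at most $\mu_0/2$, so these bounds grow by a factor of at most $2/\mu_0$.

We use three standard facts. The first two follow by comparing volumes, and the third is Sauer's lemma~\cite{Sauer}.
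\begin{itemize}
\item[(F1)] For $0<r\le4$, a subset of $\ball^n$ with pairwise distances at least $r$ has at most $(4/r)^n$ points. We call a maximal such subset of $X$ an {\em $r$-net}; every point of $X$ is at distance less than $r$ from it. Hence for $\delta\le8$, the set $X$ can be split into at most $(8/\delta)^n$ cells of diameter at most $\delta$.
\item[(F2)] A ball of radius $R$ contains $K$ points with pairwise distances at least $RK^{-1/n}$.
\item[(F3)] A class of VC dimension $d$ has at most $(k+1)^d$ restrictions to any $k$ points.
\end{itemize}

\section{General VC Classes with Adversarial Inputs}
\label{sec:general}

Our main result in this section is that a bound on the VC dimension may be of no use at all.

\begin{theorem}\label{thm:vc3}
Every class $\Pi$ satisfies $\reg_\Pi(T,Q)\le4T/Q^{1/n}$. For every $n\ge1$, there is a class $\Pi$ on $X=\ball^n$ of VC dimension at most $3$ such that
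$$\reg_\Pi(T,Q)\ge\frac{T}{128\,Q^{1/n}}\qquad\text{for all }Q\le T/2.$$
In particular, this class is not safe.
\end{theorem}

The idea is to give one sequence of random replies two explanations. In the first, the mentor plays $0$ except at a few isolated points. In the second, the mentor plays $1$ except at a few isolated points. The examples that are cheap under one explanation are the costly ones under the other, and no query tells them apart.

A {\em tree} of depth $K$ and spacing $r$ is built on {\em centers} $z_1,\dots,z_K$ with pairwise distances at least $4r$. It has a {\em node} $x_w$ within distance $r$ of $z_{|w|+1}$ for every binary string $w$ of length $|w|<K$. Nodes at different levels are therefore at least $2r$ apart. Each construction below uses countably many trees, and we choose all their nodes to be distinct. For $\omega\in\{0,1\}^K$, write $\omega_{<k}$ for its first $k-1$ bits, and let
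$$P_b(\omega)=\{x_{\omega_{<k}}:\omega_k=b\}\qquad\text{for }b\in\{0,1\}.$$

\begin{lemma}\label{lem:paths}
For fixed $b$, the sets $P_b(\omega)$, over all the trees and all $\omega$, form a family of VC dimension at most $1$.
\end{lemma}
\begin{proof}
If two points lie in a common set, then they are nodes $x_w$ and $x_{w'}$ of one tree such that $wb$ is a prefix of $w'$. Every set of the family that contains $x_{w'}$ then contains $x_w$, so the pair is not shattered.
\end{proof}

Our hard instances share one form. Let $K\le T$ and $B=\lfloor T/K\rfloor$, so that $BK\ge T/2$. An instance with {\em script} $\omega$ has $K$ stages of $B$ rounds each. Throughout stage $k$, the input is $x_{\omega_{<k}}$ and the mentor's action is $\omega_k$. Any remaining rounds repeat the last input. All losses will be nonnegative.

Fix an algorithm. If it makes no query in stage $k$, let $N_k^y$ be the number of rounds of that stage in which it plays $y$. Otherwise let $N_k^y=0$. Until its first query in stage $k$, everything the algorithm has seen is determined by $\omega_{<k}$. Hence {\em $N_k^y$ is a function of $\omega_{<k}$ and the algorithm's random seed}, and
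\begin{equation}\label{eq:stage}
N_k^0+N_k^1=B\cdot\one[\text{no query in stage }k].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:vc3}]
For the upper bound, copy the reply at a queried input at distance less than $4Q^{-1/n}$ if there is one, and query otherwise. There are at most $Q$ queries by (F1), and each loss is at most $4Q^{-1/n}$.

For the lower bound, use (F2) to place a tree of every depth $K$ with spacing $r=K^{-1/n}/8$ and centers in $\frac12\ball^n$. Let $\pi_{\omega,b}$ equal $1-b$ on $P_{1-b}(\omega)$ and $b$ elsewhere, and let $\Pi$ consist of all these policies. By Lemma~\ref{lem:paths} and (F3), $\Pi$ has at most $5+5<16$ restrictions to any four points. So its VC dimension is at most $3$.

Let $K=2Q$. Draw $\omega$ and $b$ uniformly and independently, and use script $\omega$, mentor $\pi=\pi_{\omega,b}$ and payoffs $1-\rho_\pi$. For either value of $b$, the mentor's action in stage $k$ is $\omega_k$. If $\omega_k=b$, then the mentor plays $1-b$ only at nodes of other levels, so this action loses at least $2r$ in stage $k$. Given the seed and $\omega_{<k}$, the pair $(\omega_k,b)$ is uniform. The expected loss of stage $k$ is therefore at least $\frac r2\,\ex[N_k^0+N_k^1]$. At most $Q$ stages contain a query in expectation, so by~\eqref{eq:stage} the regret is at least
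$$\frac r2\,B(K-Q)\ge\frac{rT}{8}\ge\frac{T}{128\,Q^{1/n}}.\qedhere$$
\end{proof}

The construction can be moved from the policies into the input set.

\begin{corollary}\label{cor:halfspace}
For every $n\ge 1$ there is a countable set $X\subseteq\ball^{n+7}$ on which the class of halfspaces has $\reg_\Pi(T,Q)\ge c_nT/Q^{1/n}$ for all $Q\le T/4$, where $c_n>0$ depends only on $n$.
\end{corollary}
\begin{proof}
A finite sign matrix of VC dimension at most $1$ has sign rank at most $3$~\cite{AMY}. That is, its entries are the signs of inner products of vectors in $\mathbb{R}^3$. For each $j\ge1$, apply this to the families $P_0$ and $P_1$ in the above tree of depth $2^j$. We obtain vectors $\phi(w)\in\ball^6$ such that every $\pi_{\omega,b}$ agrees, on the nodes of this tree, with a halfspace in $\phi(w)$. Let $X$ consist of the points $\frac12(x_w,\phi(w),1/j)$ over all $j$ and $w$. Repeat the last proof with $K=2^j\in[2Q,4Q)$. Points from other trees are at distance at least $\frac1{2j(j+1)}$. So the loss $2r$ is replaced by $\min\{r,\frac{1}{2j(j+1)}\}$, which is at least $r$ times a positive constant depending on $n$.
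\end{proof}

Next, we show that VC dimension $2$ is already too large when $n\ge2$.

\begin{theorem}\label{thm:vc2}
For every $n\ge2$, there is a class $\Pi$ on $X=\ball^n$ of VC dimension at most $2$ such that $\reg_\Pi(T,Q)=\Omega(T/Q)$ for all $Q\le T/9$. In particular, this class is not safe.
\end{theorem}

Here we use scripts with long runs of ones. Let $K=m\ell$ with $\ell\ge2$, and split the stages into $m$ consecutive {\em groups} of $\ell$ stages. Under the distribution $\nu$, the bits of $\omega$ are independent, and each is $0$ with probability $1/\ell$. Let $E_k$ be the event that all earlier bits in the group of stage $k$ are $1$, and set
$$U^y=\sum_{k=1}^K\ex_\nu\left[\one_{E_k}N_k^y\right].$$

\begin{lemma}\label{lem:runs}
If $4Q\le K\le T$, then $\max\{U^0,U^1\}\ge T/40$.
\end{lemma}
\begin{proof}
We have $\nu(E_k)\ge(1-1/\ell)^{\ell-1}\ge1/e$. By~\eqref{eq:stage}, $U^0+U^1\ge B(K/e-Q)\ge BK/10\ge T/20$.
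\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc2}]
For every $m\ge2$, place a tree of depth $m^2$ and spacing $r=1/(8m)$. The center for the $j$th stage of group $i$ is $\left(\frac{2i-1}{4m},\frac{2j-1}{4m},0,\dots,0\right)$. Let $H_\theta$ be the set of inputs whose first coordinate exceeds $\theta$. The class $\Pi$ consists of the indicators of all sets $P_1(\omega)\cup H_\theta$. Note that $H_1$ is empty.

Among any three points, take one with the largest first coordinate. A policy that is $0$ at this point labels the other two according to $P_1(\omega)$ alone. By Lemma~\ref{lem:paths}, the three points are not shattered.

Now let $m=\ell=\lceil2\sqrt Q\rceil$, so that $4Q\le K\le9Q$. We consider two kinds of instances, both with payoffs $1-\rho_\pi$.

\smallskip\noindent{\bf Case I:} $U^1\ge T/40$. Draw $\omega$ from $\nu$, and let the mentor be the indicator of $P_1(\omega)$. When $\omega_k=0$, action $1$ loses at least $2r$ in stage $k$. Since $\omega_k$ is independent of $N_k^1$, the regret is at least $2rU^1/m$.

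\smallskip\noindent{\bf Case II:} $U^0\ge T/40$. Choose a group $i$ uniformly. Draw $\omega$ from $\nu$, and overwrite all bits in groups $i,\dots,m$ with $1$. Let the mentor be the indicator of $P_1(\omega)\cup H_{(i-1)/(2m)}$. The nodes of earlier groups lie outside this halfspace, so the mentor follows the script. The nodes of group $i$ lie inside it at distance at least $r$ from its boundary, so action $0$ loses at least $r$ there. For a stage $k$ in group $i$, the prefix $\omega_{<k}$ is distributed as under $\nu$ conditioned on $E_k$. Since $\ex_\nu[N_k^0\mid E_k]\ge\ex_\nu[\one_{E_k}N_k^0]$, the regret is at least $rU^0/m$.

\smallskip
By Lemma~\ref{lem:runs}, one of the cases applies. So the regret is at least $T/(320m^2)\ge T/(2880Q)$.
\end{proof}

\section{A Margin-based Approach with One Extra Bit}
\label{sec:bit}

In the previous section, the agent could not tell which replies mattered. We now give it this information. Let $Y=\{0,1\}$, and define the {\em stake} of round $t$ as the loss of the action $1-\pi(x_t)$. The agent announces a threshold $\gamma$ at the start. On each query, the mentor reveals $\pi(x_t)$ and whether the stake exceeds $\gamma$.

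\begin{theorem}\label{thm:bit}
Let $\Pi$ have VC dimension $d\ge1$, and let $Q\ge2$. With the extra bit, Algorithm~\ref{alg:bit} makes at most $Q$ queries in expectation and has regret
$$O\left(\frac{dn\,T\log Q}{Q^{1+1/(n^2+n)}}\right).$$
Hence every class of finite VC dimension is safe in this model.
\end{theorem}

The algorithm runs the halving method~\cite{Lit} on a net, and discards the examples with small stakes. It follows the majority only if the mentor has used that action fairly close by. Otherwise, it copies a very close reply.

\begin{algorithm}[ht]
\caption{Margin-based learning with one extra bit}
\label{alg:bit}
Set $\gamma=Q^{-2}$, $p=Q/(2T)$, $\eps=4(2/Q)^{1/n}$ and $\eta=4(2/Q)^{1/(n^2+n)}$.\\
Let $Z$ be a $\gamma$-net of $X$, and let $z(x)$ be a point of $Z$ nearest to $x$.\\
Let $V$ be the set of restrictions of $\Pi$ to $Z$.\\[4pt]
{\bf For input $x_t$:}\\
{\bf if} no queried input is at distance less than $\eps$ from $x_t$ {\bf then} query (a {\em forced} round)\\
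{\bf else}\\
\hspace*{10pt}Let $\hat y_t$ be a majority value of $v(z(x_t))$ over $v\in V$.\\
\hspace*{10pt}{\bf if} some queried input at distance less than $\eta$ from $x_t$ had reply $\hat y_t$\\
\hspace*{10pt}{\bf then} $\tilde y_t=\hat y_t$ {\bf else} $\tilde y_t=1-\hat y_t$.\\
\hspace*{10pt}With probability $p$, query (a {\em sampled} round). Otherwise, play $\tilde y_t$.\\[4pt]
{\bf Learning:} After a query with stake above $\gamma$, delete every $v\in V$ with $v(z(x_t))\ne\pi(x_t)$. After any other query, leave $V$ unchanged.
\end{algorithm}

The examples that are kept have a margin:

\begin{lemma}\label{lem:margin}
The restriction of the mentor's policy to $Z$ is never deleted from $V$.
\end{lemma}
\begin{proof}
If the stake exceeds $\gamma$, then $\rho_\pi(x_t,1-\pi(x_t))>\gamma$ by Lemma~\ref{lem:rho}. Since $\norm{x_t-z(x_t)}<\gamma$, it follows that $\pi(z(x_t))=\pi(x_t)$.
\end{proof}

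\begin{proof}[Proof of Theorem~\ref{thm:bit}]
By (F1), there are at most $(4/\eps)^n=Q/2$ forced rounds. The expected number of sampled rounds is at most $pT=Q/2$.

In an unforced round, let $c_t$ be the loss of $\tilde y_t$ if this loss exceeds $\gamma$. In all other cases, let $c_t=0$. The regret is at most $\gamma T+\ex\sum_tc_t$. Since $c_t$ is determined before the coin of round $t$ is tossed,
$$\ex\sum_tc_t=\frac1p\,\ex\sum_{t\text{ sampled}}c_t.$$
The sampled rounds with $c_t>0$ are of two kinds.

\smallskip\noindent{\bf Case I:} $\tilde y_t=\hat y_t$. The mentor has used this action within distance $\eta$, so $c_t\le\eta$. The stake exceeds $\gamma$ and the majority is wrong, so at least half of $V$ is deleted. By Lemma~\ref{lem:margin} and (F3), this happens at most $M=d\log_2((4/\gamma)^n+1)=O(dn\log Q)$ times.

\smallskip\noindent{\bf Case II:} $\tilde y_t=1-\hat y_t$. Some queried input is at distance less than $\eps\le\eta$, and its reply must have been $\tilde y_t$. So $c_t\le\eps$. The reply at $x_t$ is $\hat y_t$, and $x_t$ is at distance at least $\eta$ from all earlier queried inputs with that reply. By (F1), this happens at most $2(4/\eta)^n$ times.

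\smallskip
Our parameters satisfy $(4/\eta)^n\eps=\eta$. The regret is therefore at most $\gamma T+(2T/Q)(M+2)\eta$, which gives the stated bound. For safety, take $Q=\lceil T^{1-\beta}\rceil$ with a small enough constant $\beta>0$.
\end{proof}

We now show that the exponent cannot be improved, even if the mentor says much more.

\begin{theorem}\label{thm:bit-lb}
For every $n\ge1$, there is a class on $X=\ball^n$ of finite VC dimension with the following property. For all $Q\le T/5$, every algorithm with at most $Q$ expected queries has worst-case regret $\Omega(T/Q^{1+1/(n^2+n)})$, even if each query reveals the payoffs of both actions at the current input.
\end{theorem}
\begin{proof}
For each $Q$, let $m=\lceil Q^{1/(n+1)}\rceil$, $\ell=\lceil4Q/m\rceil$ and $K=m\ell\in[4Q,5Q]$. Set $R=m^{-1/n}/8$ and $r=R\ell^{-1/n}/8=K^{-1/n}/64$. By (F2), there are points $o_1,\dots,o_m\in\frac12\ball^n$ with pairwise distances at least $4R$. Again by (F2), there is a tree of depth $K$ and spacing $r$ whose centers for group $i$ lie within $R/2$ of $o_i$. The nodes of group $i$ then lie within $R$ of $o_i$. Let $\Pi$ consist of the indicators of the sets $P_1(\omega)\cup C$, over all these trees, where $C$ is an open ball or is empty. Balls have VC dimension $n+1$, so $\Pi$ has at most $(k+1)^{n+2}$ restrictions to $k$ points. Thus its VC dimension is finite.

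In each round, all payoffs will be $1$, except that the wrong action at the current input has payoff $1-s$ for a chosen stake $s$. This satisfies~\eqref{eq:lg} whenever $s\le\rho_\pi(x_t,1-\pi(x_t))$.

In the first instance, draw $\omega$ from $\nu$ and let the mentor be the indicator of $P_1(\omega)$. The stake is $2r$ in stages with $\omega_k=0$, and is $0$ otherwise. Revealed payoffs are then determined by the replies, so we may define $N_k^y$ and $U^y$ as before. The regret is at least $2rU^1/\ell=2rmU^1/K$.

In the second instance, choose a stage $k$ uniformly, and let $i$ be its group. Draw $\omega_{<k}$ from $\nu$ conditioned on $E_k$, and set the remaining bits to $1$. The mentor is the indicator of $P_1(\omega)\cup C$, where $C$ is the open ball of radius $2R$ around $o_i$. The stakes are as in the first instance, except that stage $k$ has stake $R$. The latter is allowed because the input of stage $k$ is within $R$ of $o_i$. Every stage with bit $0$ belongs to an earlier group, so its input is at distance at least $R\ge2r$ from $C$. Hence the mentor follows the script, and the other stakes are allowed too. Until its first query in stage $k$, the algorithm sees what it would see in the first instance with the same $\omega_{<k}$. So the regret is at least $RU^0/K$.

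Both $R$ and $2rm$ are $\Omega(Q^{-1/(n^2+n)})$. The theorem now follows from Lemma~\ref{lem:runs}.
\end{proof}

\section{Learning with Margins without the Extra Bit}
\label{sec:nobit}

We return to the original model, with any finite action set. The agent does not know whether an example lies in the mentor's margin. But it can check whether the example lies in the margin of a given candidate policy. So we let a candidate object only to the actions that it considers clearly wrong, and we delete it only if it objects to a reply.

\begin{definition}
A {\em rule} is a set $f\subseteq X\times Y$. It {\em forbids} $y$ at $x$ if $(x,y)\in f$. It is {\em sound} if it never forbids the mentor's action.
\end{definition}

Algorithm~\ref{alg:rules} takes a weighted vote among rules, with the update of~\cite{Joshi}. To cap the loss of each round, the agent should play an action only where the mentor has used it nearby. It cannot simply query whenever the vote proposes some other action, because the vote may repeat a harmless mistake forever. We avoid this by placing the cap inside the vote, in the form of {\em guard} rules.

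\begin{algorithm}[ht]
\caption{Guarded vote among rules}
\label{alg:rules}
{\bf Input:} a budget $Q\ge4|Y|$, and countably many rules with positive weights of total at most $1$.\\
Set $p=Q/(2T)$ and $\eps=8(4|Y|/Q)^{1/n}$.\\
Split $X$ into at most $Q/(4|Y|)$ cells of diameter at most $\eps$.\\
For each cell $C$ and action $y$, add the guard rule $C\times\{y\}$ with weight $4/Q$.\\[4pt]
{\bf For input $x_t$:}\\
Let $W_t(y)$ be the total weight of the rules that forbid $y$ at $x_t$, and let $\hat y_t$ minimize $W_t$.\\
{\bf if} $W_t(\hat y_t)\ge4/Q$ {\bf then} query (a {\em forced} round)\\
{\bf else} with probability $p$, query (a {\em sampled} round), and otherwise play $\hat y_t$.\\[4pt]
{\bf Learning:} After any query, delete the rules that forbid $\pi(x_t)$ at $x_t$. After a sampled round, also double the weight of each remaining rule that forbids $\hat y_t$ at $x_t$.
\end{algorithm}

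\begin{lemma}\label{lem:rules}
On any sequence of at most $T$ rounds, Algorithm~\ref{alg:rules} has the following properties.
\begin{itemize}
\item[(a)] It makes at most $Q$ queries in expectation.
\item[(b)] In every unforced round, $\rho_\pi(x_t,\hat y_t)\le\eps$.
\item[(c)] A sound rule of initial weight $w$ forbids $\hat y_t$ at $x_t$ in at most $(2T/Q)\log_2(2/w)$ unforced rounds in expectation.
\end{itemize}
\end{lemma}
\begin{proof}
The initial total weight is at most $2$. A query deletes weight $W_t(\pi(x_t))\ge W_t(\hat y_t)$, and doubling adds at most $W_t(\hat y_t)$. So the total weight never increases. A forced round lowers it by at least $4/Q$, so there are at most $Q/2$ forced rounds. The expected number of sampled rounds is at most $Q/2$. This proves (a).

In an unforced round, $W_t(\hat y_t)<4/Q$, so the guard for $\hat y_t$ and the cell of $x_t$ has been deleted. The mentor therefore uses $\hat y_t$ somewhere in that cell. This proves (b).

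A sound rule is never deleted, and its weight never exceeds $2$. So it forbids $\hat y_t$ in at most $\log_2(2/w)$ sampled rounds. Each unforced round is sampled with probability $p$ after $\hat y_t$ is determined. Dividing by $p$ gives (c).
\end{proof}

Our first application complements Theorem~\ref{thm:vc2}.

\begin{theorem}\label{thm:vc1}
If $\Pi$ has VC dimension at most $1$ and $Q\ge8$, then $\reg_\Pi(T,Q)=O(nT\log Q/Q^{1+1/n})$. In particular, $\Pi$ is safe.
\end{theorem}
\begin{proof}
Let $\delta=Q^{-1-1/n}$, and split $X$ into $M\le(8/\delta)^n$ pieces of diameter at most $\delta$. Call a piece {\em contested} if some policy of $\Pi$ is identically $0$ on it and another is identically $1$ on it. On any other piece, there is an action that every policy uses somewhere in the piece. We play that action there, and lose at most $\delta$.

For $\pi\in\Pi$, let $f_\pi$ be the rule that forbids $y$ throughout each contested piece on which $\pi$ never uses $y$. We claim that there are at most $2M+1$ distinct rules $f_\pi$. On a contested piece $A$, the sets $\pi^{-1}(1)\cap A$ are nested: two incomparable sets, together with $\emptyset$ and $A$, would shatter two points. Now take any finite $\Pi'\subseteq\Pi$. Among the sets arising from $\Pi'$, choose a point $u_A$ in the smallest nonempty one, and a point $v_A\in A$ outside the largest one different from $A$. If the set in question does not exist, choose any point of $A$. A policy $\pi\in\Pi'$ uses $1$ on $A$ exactly when $\pi(u_A)=1$, and uses $0$ on $A$ exactly when $\pi(v_A)=0$. So $f_\pi$ is determined by the values of $\pi$ at $2M$ points. The claim follows from (F3), since $\Pi'$ was arbitrary.

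Give these rules equal weights, and run Algorithm~\ref{alg:rules} on the rounds whose inputs lie in contested pieces. The mentor's rule $f_\pi$ is sound, and in these rounds any action that it does not forbid loses at most $\delta$. By Lemma~\ref{lem:rules}, the regret is at most $\delta T+\eps(2T/Q)\log_2(4M+2)$.
\end{proof}

\subsection{Bounds from Hausdorff Entropy}

VC dimension ignores distances, and Section~\ref{sec:general} exploits this. We now use a measure that takes them into account. Let
$$\Delta(\pi,\pi')=\sup_{x\in X,\,y\in Y}|\rho_\pi(x,y)-\rho_{\pi'}(x,y)|.$$
This is the largest Hausdorff distance between corresponding action regions, truncated at $1$.

\begin{definition}
A positive nonincreasing sequence $(a_i)_{i\ge0}$ is an {\em entropy profile} of $\Pi$ if for each $i$ there is a set $\Pi_i\subseteq Y^X$ of at most $2^i$ policies such that every $\pi\in\Pi$ has $\Delta(\pi,\pi')\le a_i$ for some $\pi'\in\Pi_i$.
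\end{definition}

\begin{theorem}\label{thm:entropy}
Let $(a_i)$ be an entropy profile of $\Pi$, let $Q\ge4|Y|$, and let $\eps=8(4|Y|/Q)^{1/n}$. Then
$$\reg_\Pi(T,Q)\le\frac{4T}{Q}\Big(\eps+\sum_{i=0}^{Q-1}\min\{\eps,2a_i\}\Big).$$
In particular, $\Pi$ is safe if $\sum_ia_i<\infty$.
\end{theorem}
\begin{proof}
For each $i\ge0$ and $\pi'\in\Pi_i$, give weight $2^{-2i-1}$ to the rule $\{(x,y):\rho_{\pi'}(x,y)>a_i\}$. This rule is the policy $\pi'$ with an artificial margin of width $a_i$. The weights sum to at most $1$, so we can run Algorithm~\ref{alg:rules}.

If $\Delta(\pi,\pi')\le a_i$, then this rule is sound, and it forbids every pair $(x,y)$ with $\rho_\pi(x,y)>2a_i$. Let $G(u)$ be the expected number of unforced rounds with $\rho_\pi(x_t,\hat y_t)>u$. Lemma~\ref{lem:rules}(c) gives $G(2a_i)\le(4T/Q)(i+1)$ for all $i$.

Let $i(u)$ be the number of indices $0\le i<Q$ with $2a_i>u$. We claim that $G(u)\le(4T/Q)(i(u)+1)$. If $i(u)<Q$, this holds because $2a_{i(u)}\le u$. Otherwise, it holds because $G(u)\le T$. By Lemmas~\ref{lem:rho} and~\ref{lem:rules}(b), the regret is at most
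$$\int_0^\eps G(u)\,du\le\frac{4T}{Q}\int_0^\eps(i(u)+1)\,du,$$
which equals the stated bound.

If $\sum_ia_i<\infty$, then the expression in parentheses tends to $0$ as $Q\to\infty$, by dominated convergence. It then suffices to let $T/Q$ grow slowly enough.
\end{proof}

We apply this theorem first to parametric classes. The parameter $D$ below is a variant of the adversarial VC dimension of~\cite{CBM}.

\begin{corollary}\label{cor:param}
Suppose that for each $r\in(0,1]$, the sets $\{(x,y):\rho_\pi(x,y)<r\}$, for $\pi\in\Pi$, form a family of VC dimension at most $D$, where $D\ge1$. Then $\Pi$ is safe, and for $Q\ge4|Y|$,
$$\reg_\Pi(T,Q)=O\left(\frac{D\,|Y|^{1/n}(n+\log Q)\,T}{Q^{1+1/n}}\right).$$
\end{corollary}
\begin{proof}
Let $Z$ be an $r$-net, and suppose that the sets for $\pi$ and $\pi'$ agree on $Z\times Y$. If $\pi(x)=y$, pick $z\in Z$ with $\norm{x-z}<r$. Then $\rho_\pi(z,y)<r$, so $\rho_{\pi'}(z,y)<r$, and $\pi'$ uses $y$ within $2r$ of $x$. By symmetry, $\Delta(\pi,\pi')\le2r$. By (F1) and (F3), at most $(2|Y|(4/r)^n)^D$ policies approximate $\Pi$ to within $2r$. Since $\Delta\le1$ always, $a_i=8(2|Y|)^{1/n}2^{-i/(nD)}$ is an entropy profile. It satisfies $2a_i\le2\eps(Q2^{-i/D})^{1/n}$. In Theorem~\ref{thm:entropy}, the terms with $i<D\log_2Q$ sum to $O(\eps D\log Q)$, and the rest are bounded by a geometric series with sum $O(\eps nD)$.
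\end{proof}

\begin{corollary}\label{cor:examples}
The following classes are safe.
\begin{itemize}
\item[(a)] Any class $\{\pi_w:w\in\mathbb{R}^k\}$ such that $X$ and the relation $\pi_w(x)=y$ are first-order definable in $(\mathbb{R},+,\cdot,<,\exp)$. Here Corollary~\ref{cor:param} applies with a finite $D$.
\item[(b)] The indicators, on $X=\ball^2$, of the nonempty compact convex subsets of $\frac12\ball^2$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), we argue as in~\cite{MS}. The structure $(\mathbb{R},+,\cdot,<,\exp)$ is o-minimal~\cite{Wilkie}, and every definable family of sets in an o-minimal structure has finite VC dimension~\cite{Lask}. For $r\le1$, the condition $\rho_{\pi_w}(x,y)<r$ says that some $x'\in X$ has $\pi_w(x')=y$ and $\norm{x-x'}<r$. This is a definable family with parameters $(w,r)$.

For (b), the signed distance from $x$ to the boundary of a compact convex set with support function $h$ is $\max_{\norm u=1}(\langle u,x\rangle-h(u))$. Hence $\Delta$ is at most the Hausdorff distance between the convex sets. In that distance, the convex subsets of a disc have an $r$-cover of size $\exp(O(r^{-1/2}))$~\cite{Bron}. So the class has an entropy profile $a_i=O((i+1)^{-2})$, which is summable.
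\end{proof}

Part (a) includes every fixed network architecture on $X=\ball^n$ with ReLU, threshold, sigmoid, tanh or softmax units and arbitrary real weights. Corollary~\ref{cor:halfspace} shows that the assumption on $X$ cannot simply be dropped. Part (b) shows that finite VC dimension is not necessary for safety either.

We also show that Theorem~\ref{thm:entropy} is optimal up to an absolute constant. The condition below holds for all large $Q$ if $(a_i)$ decays polynomially, or if it is the profile in the proof of Corollary~\ref{cor:param} with $D\ge3$.

\begin{theorem}\label{thm:entropy-lb}
Let $Q\le T/2$ and $\lambda=\lceil\log_2(2Q)\rceil$. Let $(a_i)$ be positive and nonincreasing, with $a_{2\lambda}\ge Q^{-1/n}$. There are a set $X\subseteq\ball^n$ and a class $\Pi\subseteq\{0,1\}^X$ with entropy profile $(a_i)$ such that
$$\reg_\Pi(T,Q)=\Omega\Big(\frac TQ\Big(Q^{-1/n}+\sum_{i=0}^{Q-1}\min\{Q^{-1/n},a_i\}\Big)\Big).$$
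\end{theorem}
\begin{proof}
Let $K=2Q$ and $r=K^{-1/n}/8$, and take $z_1,\dots,z_K\in\frac12\ball^n$ with pairwise distances at least $4r$. Fix a unit vector $u$, and let $X$ be the union of the segments $\{z_k+su:|s|\le r\}$. Put $d_i=\min\{r/2,a_{\lambda+i}\}$ for $0\le i<K$, and read the indices of $d$ modulo $K$. For a shift $j\in\{0,\dots,K-1\}$ and $\omega\in\{0,1\}^K$, define
$$\pi_{j,\omega}(z_k+su)=\one\left[s\ge(1-2\omega_k)\,d_{k+j}\right].$$
Let $\Pi$ consist of these policies. At $z_k$, the policy $\pi_{j,\omega}$ plays $\omega_k$, and the other action has $\rho=d_{k+j}$.

We first check the entropy profile. Moving each threshold by at most $\delta$ within $[-r/2,r/2]$ changes a policy by at most $\delta$ in $\Delta$. For $i<\lambda$, use the single policy whose thresholds are all $0$. Its error is at most $d_0\le a_i$. For $i\ge\lambda$, specify $j$ and the bits $\omega_k$ with $(k+j)\bmod K<i-\lambda$, and set the other thresholds to $0$. This gives at most $K2^{i-\lambda}\le2^i$ policies. The error is at most $d_{i-\lambda}\le a_i$ if $i-\lambda<K$, and is $0$ otherwise.

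Now draw $j$ and $\omega$ uniformly and independently. Use $K$ stages as in Section~\ref{sec:general}, with input $z_k$ in stage $k$ and payoffs $1-\rho_\pi$. The pair $(j,\omega_k)$ is independent of $(N_k^0,N_k^1)$. By~\eqref{eq:stage}, the regret is at least
$$\frac12B(K-Q)\cdot\frac1K\sum_{i=0}^{K-1}d_i\ge\frac{T}{512\,Q}\,S,\qquad\text{where }S=\sum_{i=\lambda}^{\lambda+K-1}\min\{Q^{-1/n},a_i\}.$$
Since $K\ge\lambda$ and $a_{2\lambda}\ge Q^{-1/n}$, we have $S\ge\lambda Q^{-1/n}$. Therefore
$$Q^{-1/n}+\sum_{i=0}^{Q-1}\min\{Q^{-1/n},a_i\}\le(\lambda+1)Q^{-1/n}+S\le3S.\qedhere$$
\end{proof}

\section{Bounds for Irreversible Dynamics}
\label{sec:mdp}

In this section, the inputs are the states of an unknown Markov decision process with transition kernel $P$ and rewards $g(x,y)\in[0,1]$. There are no resets, and some states may be impossible to leave. The regret is the mentor's expected total reward on its own trajectory minus that of the agent, from the same initial state. Local generalization now means that for all $x,x'\in X$,
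$$|g(x,\pi(x))-g(x,\pi(x'))|\le\norm{x-x'}\quad\text{and}\quad\norm{P(x,\pi(x))-P(x,\pi(x'))}_{TV}\le\norm{x-x'}.$$
Sublinear regret with sublinear queries is proved in~\cite{PLZR} under the assumptions of standard online learning, by a reduction to avoiding catastrophe. The same route gives the following result, which applies to every class in Corollary~\ref{cor:examples}(a) and needs no bound on the densities of the transitions.

\begin{theorem}\label{thm:mdp}
If $\Pi$ satisfies the hypothesis of Corollary~\ref{cor:param}, then there is an algorithm with $O(T^{2n/(2n+1)})$ expected queries and regret $O(T^{2n/(2n+1)}\log T)$ in every such process. The constants depend only on $n$, $D$ and $|Y|$.
\end{theorem}
\begin{proof}
Let $J_t(x)\in[0,T-t+1]$ be the mentor's expected reward in rounds $t,\dots,T$ from state $x$, with $J_{T+1}=0$. Telescoping along the agent's trajectory, the regret equals
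$$\sum_{t=1}^T\ex\Big[g(x_t,\pi(x_t))-g(x_t,y_t)+\int J_{t+1}\,dP(x_t,\pi(x_t))-\int J_{t+1}\,dP(x_t,y_t)\Big].$$
As in Lemma~\ref{lem:rho}, the difference of the rewards and the total variation distance between the transitions are each at most $\rho_\pi(x_t,y_t)$. So the regret is at most $T\cdot\ex\sum_t\rho_\pi(x_t,y_t)$. The last expectation is the regret in the sense of Section~\ref{sec:prelim}, for the payoffs $1-\rho_\pi$ and an adversary that draws the inputs from $P$. Now apply Corollary~\ref{cor:param} with $Q=\lceil T^{2n/(2n+1)}\rceil$, for $T$ large enough that $Q\ge4|Y|$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We showed that finite VC dimension is neither sufficient nor necessary for avoiding catastrophe with adversarial inputs. Artificial margins give positive results in two ways. They work for every VC class when the mentor reports whether a choice mattered, and they work with no such report when the class has a summable entropy profile.

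Several questions remain. Theorems~\ref{thm:vc3}, \ref{thm:vc2} and~\ref{thm:vc1} decide whether VC dimension $d$ guarantees safety in dimension $n$ for every pair except $d=2$, $n=1$. Our entropy bound is tight over the classes with a given profile, but it does not characterize the safety of each individual class. Our upper bounds assume bounded inputs, whereas~\cite{PZR,PLZR} allow unbounded ones. Finally, our algorithms enumerate large sets of candidates, and we do not know how to make them computationally efficient.

\begin{thebibliography}{99}

\bibitem{PZR} B.~Plaut, H.~Zhu, and S.~Russell. Avoiding catastrophe in online learning by asking for help. In {\em ICML}, 2025. arXiv:2402.08062.

\bibitem{AGP} K.~Anand, R.~Ge, and D.~Panigrahi. Customizing ML predictions for online algorithms. In {\em ICML}, 2020. arXiv:2205.08715.

\bibitem{PLZR} B.~Plaut, J.~Li\'evano-Karim, H.~Zhu, and S.~Russell. Safe learning under irreversible dynamics via asking for help. {\em Journal of Machine Learning Research}, 27, 2026. arXiv:2502.14043.

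\bibitem{CLS} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. {\em IEEE Transactions on Information Theory}, 51, 2005.

\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. {\em Machine Learning}, 2, 1988.

\bibitem{GLSW} G.~Guruganesh, A.~Liu, J.~Schneider, and J.~Wang. Margin-independent online multiclass learning via convex geometry. In {\em NeurIPS}, 2021. arXiv:2111.08057.

\bibitem{MSZ} O.~Montasser, A.~Shetty, and N.~Zhivotovskiy. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598, 2025.

\bibitem{Joshi} N.~Joshi, G.~Li, S.~Bhandari, S.~P. Kasiviswanathan, C.~Ma, and N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

\bibitem{Dew} P.~Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

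\bibitem{CBM} D.~Cullina, A.~N. Bhagoji, and P.~Mittal. PAC-learning in the presence of evasion adversaries. In {\em NeurIPS}, 2018.

\bibitem{MHS} O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In {\em COLT}, 2019.

\bibitem{HLL} D.~P. Helmbold, N.~Littlestone, and P.~M. Long. Apple tasting. {\em Information and Computation}, 161, 2000.

\bibitem{Sauer} N.~Sauer. On the density of families of sets. {\em Journal of Combinatorial Theory, Series A}, 13, 1972.

\bibitem{AMY} N.~Alon, S.~Moran, and A.~Yehudayoff. Sign rank versus VC dimension. In {\em COLT}, 2016.

\bibitem{MS} A.~Macintyre and E.~D. Sontag. Finiteness results for sigmoidal ``neural'' networks. In {\em STOC}, 1993.

\bibitem{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\em Journal of the American Mathematical Society}, 9, 1996.

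\bibitem{Lask} M.~C. Laskowski. Vapnik--Chervonenkis classes of definable sets. {\em Journal of the London Mathematical Society}, 45, 1992.

\bibitem{Bron} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. {\em Siberian Mathematical Journal}, 17, 1976.

\end{thebibliography}

\end{document}
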